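# Smaller Linear Programs for Decoding with Dense Parity-Check Matrices, and a Nearly Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—The cascaded formulation of Yang, Wang, and Feldman describes the fundamental polytope of an $m\times n$ parity-check matrix with $\gamma$ ones by about $4\gamma$ inequalities. We show that different checks can share auxiliary variables without changing the polytope. For every matrix, this gives an exact formulation with $O(m+n+\gamma\log(2mn/\gamma)/\log(m+n))$ inequalities. For $m\le n$, the worst-case size thus drops from order $n^2$ to $O(n^2/\log n)$. We then prove that only a polylogarithmic factor can be saved in the worst case. For large $n$, $m\le n/2$, and $2m\le\gamma\le mn$, some matrix with at most $\gamma$ ones requires $\gamma/(\log n)^{O(1)}$ inequalities. The same bound holds for every systematic matrix with $\gamma$ ones, $m\le n/2$, and no 4-cycle in its Tanner graph. Both lower bounds apply to every linear programming relaxation of the code that is at least as tight as the fundamental polytope.**

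***Index Terms*—Extended formulation, fundamental polytope, high-density parity-check matrix, linear programming (LP) decoding, nonnegative rank.**

## I. Introduction

The linear programming (LP) decoder of Feldman, Wainwright, and Karger [2] minimizes a linear cost over the fundamental polytope of a parity-check matrix. The direct description of this polytope is exponential in the check degrees. Yang, Wang, and Feldman [1, Th. 4 and Cor. 5] removed this obstacle by splitting each check into checks of degree three. For $m$ checks of degree at least three and $\gamma$ ones in total, their cascaded LP (C-LP) has $4(\gamma-2m)$ inequalities. Chertkov and Stepanov [3] found a similar decomposition, and Carr and Konjevod [4] had given a linear-size formulation of a single check.

All these formulations treat the checks separately, so their size is quadratic for a dense matrix of length $n$ with $\Theta(n)$ rows; see [5] for a survey. Adaptive decoders [6] generate constraints for one received word at a time. Goela, Korada, and Gastpar [7] share intermediate parity bits among the checks of a polar code, but this changes the relaxation. To our knowledge, no exact formulation for general matrices improves on the order of C-LP, and no superlinear lower bound is known for the fundamental polytope.

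This paper makes two contributions. First, we give an exact formulation of size

$$O\!\left(m+n+\gamma\,\frac{\log(2mn/\gamma)}{\log(m+n)}\right)$$

for every matrix (Theorem 3). For $m\le n$, this is $o(\gamma)$ whenever $\gamma/n\to\infty$ and the density $\gamma/(mn)$ is $n^{-o(1)}$. Structured matrices can gain more. For the standard matrix of the self-dual Reed–Muller code, the size drops from $\Theta(n^{\log_23})$ to $O(n\log n)$.

Second, we prove a lower bound for systematic matrices in terms of the overlap between their checks (Theorem 12). For $m\le n/2$, it determines the worst-case size up to a polylogarithmic factor at every density (Theorem 14). It also gives explicit matrices that require $n^{3/2}/(\log n)^{O(1)}$ inequalities. No symmetry or locality is assumed of the formulation.

Several ingredients come from earlier work. Proposition 2 is the classical table method for computing many sums, due to Lupanov [8] and refined by Nechiporuk and Pippenger; see [9]. Aprile *et al.* [10] used a related covering result to obtain size $O(n^2/\log n)$ for stable set polytopes of bipartite graphs. Our lower bound has the shape of Nechiporuk's bound for addition circuits [9], and its proof starts from Yannakakis's factorization [11]. Comparing nonnegative factors with functions of few bits is an idea from [12], [13]. Proposition 5 adapts the entropy proof of Chang's inequality [14]. Semigroup interpolation [15] and the concentration inequalities we use [16] are standard.

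Section II presents the new formulation. Section III studies sums of local functions under noise, and Section IV derives the lower bounds from that analysis. Section V concludes.

## II. Shared LP Formulation

Let $H$ be a binary $m\times n$ matrix with $n\ge2$, no zero row, and $\gamma$ ones. Denote by $R_j$ the support of row $j$ and by $\mathcal C(H)\subseteq\{0,1\}^n$ the code. By [2], the fundamental polytope $\mathcal P(H)$ consists of all $f\in[0,1]^n$ such that

$$\sum_{i\in R_j}|f_i-v_i|\ge1\quad\text{for all } j\text{ and all }v\in\{0,1\}^{R_j}\text{ of odd weight}.\tag{1}$$

Here $|f_i-v_i|$ stands for $f_i$ or $1-f_i$, so (1) is linear.

A *formulation* of a set $\mathcal R\subseteq\mathbb R^n$ is a system of linear equations and inequalities, in $f$ and auxiliary variables, whose solution set projects onto $\mathcal R$. Its *size* is the number of inequalities.

### A. Basic Idea

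Consider the checks $\{1,2,3\}$ and $\{1,2,4\}$. It is natural to let them share a variable for the parity of the first two bits. This forces $f_3=f_4$, however, and removes the point $(\frac12,\frac12,0,1)$ of $\mathcal P(H)$.

We share two other quantities instead: the distances from $f$ to the nearest even pattern and to the nearest odd pattern on the common bits. These obey the min-sum recursion. Since (1) only bounds distances from below, all checks can use the same values without interfering with one another.

### B. Formulation From a Union Scheme

*Definition 1:* A *union scheme* of length $g$ for $H$ is a list of $g$ subsets of $\{1,\dots,n\}$. Each is specified as a disjoint union $S=S'\sqcup S''$ of singletons or earlier members of the list. Every $R_j$ must be a singleton or a member of the list.

We may assume that no set is listed twice. Introduce variables $z_S^0,z_S^1$ for each listed set, and write $z^0_{\{i\}}=f_i$ and $z^1_{\{i\}}=1-f_i$. The *shared LP* has the constraints

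$$\begin{aligned}
&z_S^{a\oplus b}\le z_{S'}^a+z_{S''}^b &&\text{for each listed }S=S'\sqcup S''\text{ and }a,b\in\{0,1\},\\
&z^1_{R_j}\ge1&&\text{for each }j,\\
&0\le f_i\le1&&\text{for each }i.
\end{aligned}\tag{2}$$

*Proposition 1:* System (2) is a formulation of $\mathcal P(H)$ with size $4g+m+2n$ and $2g$ auxiliary variables.

*Proof:* Fix $f\in[0,1]^n$. Let $\phi_S^c$ be the minimum of $\sum_{i\in S}|f_i-v_i|$ over all $v\in\{0,1\}^S$ of parity $c$. Then $\phi^c_{\{i\}}=z^c_{\{i\}}$ and

$$\phi_S^c=\min_{a\oplus b=c}\big(\phi^a_{S'}+\phi^b_{S''}\big).$$

Condition (1) says that $\phi^1_{R_j}\ge1$ for all $j$. If it holds, then $z=\phi$ satisfies (2). Conversely, every solution of (2) has $z_S^c\le\phi_S^c$, by induction along the list. Hence $\phi^1_{R_j}\ge z^1_{R_j}\ge1$. □

### C. Size of the New Formulation

*Proposition 2:* Let $\pi=\gamma/(mn)$, $\bar n=\max\{m,n\}$, and $\ell=\max\{1,\lfloor\ln\bar n/\ln(11/\pi)\rfloor\}$. Then $H$ has a union scheme of length at most $3\gamma/\ell+2\bar n$.

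*Proof:* For $\ell=1$, build each row separately. Otherwise $(11/\pi)^\ell\le\bar n$. Put $D=\lceil\ell/\pi\rceil\le2\ell/\pi$. A window of at most $D$ indices has at most

$$(eD/\ell)^\ell\le(2e/\pi)^\ell\le\bar n/2^\ell$$

nonempty subsets of size at most $\ell$. Call these subsets *short*.

Suppose $m\ge n$. Split the columns into at most $n\pi/\ell+1$ windows. Build all short sets in order of size, with at most one union each. This takes at most $\gamma/\ell+m$ unions. Each $R_j$ splits into at most $|R_j|/\ell+n\pi/\ell+1$ short sets. Assembling the rows therefore takes at most $2\gamma/\ell+m$ further unions.

Suppose $n>m$. Split the rows into at most $m\pi/\ell+1$ windows, and partition the support of each column into short sets. As above, at most $2\gamma/\ell+n$ pieces are needed in total. For a short set $J$, let $C_J$ be the set of columns that have $J$ as a piece. Building all nonempty $C_J$ takes at most $2\gamma/\ell+n$ unions. Each $R_j$ is the disjoint union of the $C_J$ with $j\in J$. Assembling the rows takes at most $\ell(m\pi/\ell+1)n/2^\ell\le\gamma/\ell+n$ further unions. □

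*Theorem 3:* For every $H$, the polytope $\mathcal P(H)$ has a formulation of size at most

$$24\,\gamma\,\frac{\ln(11mn/\gamma)}{\ln\max\{m,n\}}+11\max\{m,n\}.\tag{3}$$

In particular, it has one of size $O(m+n+mn/\log(m+n))$.

*Proof:* Combine Propositions 1 and 2, using $\max\{1,\lfloor x\rfloor\}\ge x/2$. The last statement follows because (3) increases with $\gamma$ for $\gamma\le mn$. □

Since the polytope is unchanged, the shared LP has the same optimal words, pseudocodewords, and fractional distance as the decoders of [1], [2]. Shorter union schemes give larger savings.

*Corollary 4:* Let $n=2^r$ and index the columns by $\{0,1\}^r$. Suppose the rows of $H$ are distinct and have supports of the form $\{x:x\ge T\}$ with $T\in\{0,1\}^r$. Then $\mathcal P(H)$ has a formulation of size at most $2n\log_2n+3n$.

*Proof:* Let $S(l,T)$ consist of all $x$ with $x_i\ge T_i$ for $i\le l$ and $x_i=T_i$ for $i>l$. The sets $S(0,T)$ are singletons, and every row is some $S(r,T)$. If $T_l=1$, then $S(l,T)=S(l-1,T)$. Otherwise $S(l,T)=S(l-1,T)\sqcup S(l-1,T+e_l)$. This is a union scheme of length $rn/2$. □

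The corollary covers the standard matrices of Reed–Muller and polar codes. For odd $r$, the self-dual Reed–Muller code uses all $T$ of weight below $r/2$. In that case $\gamma=\sum_{i<r/2}\binom ri2^{r-i}=(1-o(1))n^{\log_23}$.

## III. Local Sums Under Noise

In this section and the next, $H=[A\ \ I_m]$ is systematic and $k=n-m\ge1$. Denote by $S_j\subseteq\{1,\dots,k\}$ the support of row $j$ of $A$. We assume that $n$ exceeds a sufficiently large absolute constant, and $x\lesssim y$ means $x\le Cy$ for an absolute constant $C$. Fix

$$\lambda=\lceil100\ln n\rceil,\quad \sigma=\lambda^{-1},\quad\rho=\lambda^{-6},\quad w=\lambda^{18},\quad w'=\lambda^{20},\quad\varepsilon=n^{-100}.$$

*Definition 2:* The *overlap* of $A$ is

$$L=1+\max_{|W|\le w'}\sum_{j=1}^m\big(|S_j\cap W|-\lambda\big)_+,$$

where $W$ ranges over sets of columns of $A$.

Clearly $L\le n^2$. For $|W|\le w'$ and any weights $c_j\in[0,1]$, we have

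$$\sum_{i\in W}\ \sum_{j:\,i\in S_j}c_j\le\lambda\sum_jc_j+L.\tag{4}$$

### A. Basic Idea

The slack of any inequality in a formulation defines a nonnegative function of the information word. This function can help to derive (1) for a pattern $v$ only if it vanishes within distance one of $v$.

As noise is added to $v$, the slack of (1) grows linearly with the noise rate. A function of few bits that vanishes within distance one of $v$ grows only quadratically, so such functions are not enough. We will show that each function can supply the missing linear growth for only a few checks on average.

Give $\Omega=\{0,1\}^k$ the uniform measure, with $\langle g,h\rangle=\mathbb E[gh]$. Write $y^i$ for $y$ with bit $i$ flipped. *Noise $\tau$* flips each bit independently with probability $\theta=(1-e^{-2\tau})/2$. For $\tau\le1/4$, we have $\tau/2\le\theta\le\tau$.

Let $P_\tau g(y)$ be the mean of $g$ after noise $\tau$ is applied to $y$. The operators $P_\tau$ form a self-adjoint semigroup, commute with flips, and satisfy

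$$\frac d{d\tau}P_\tau g(y)=\sum_i\big(P_\tau g(y^i)-P_\tau g(y)\big).$$

*Definition 3:* A *local sum* is a function $X=\sum_{j\in J}h_j$, where $J\subseteq\{1,\dots,m\}$ and each $h_j:\Omega\to[1/m,1]$ depends only on the bits in $S_j$. We denote by $X_i$ the local sum of those $h_j$ with $i\in S_j$.

For a function $a:\Omega\to[0,1]$ and a local sum $X$, put

$$p(\tau)=\langle a,P_\tau X\rangle.$$

Note that $|p'(\tau)|\le km\le n^2$.

### B. Derivative Estimates

*Proposition 5:* Let $0<\tau\le1/4$, $g\ge0$, and $G=P_\tau g$. Then, for all $y$ and $i$,

$$G(y^i)\le\frac2\tau G(y).\tag{5}$$

If $g$ takes values in $[\varepsilon,1]$, then also

$$\sum_i\frac{(G(y^i)-G(y))^2}{\max\{G(y),G(y^i)\}}\le\frac{8\lambda}\tau G(y).\tag{6}$$

*Proof:* Flipping one bit changes the probability of a noise pattern by a factor of at most $1/\theta\le 2/\tau$. This gives (5).

For (6), let $\mu_\theta$ be the law of the noise pattern, and set $\nu(x)=\mu_\theta(x)g(y\oplus x)/G(y)$. Then $\mathrm{KL}(\nu\|\mu_\theta)\le\ln(1/\varepsilon)\le\lambda$. Put $\nu_i=\Pr_\nu[x_i=1]$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Each of these is at least the corresponding squared Hellinger distance. Therefore

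$$\sum_i(\sqrt{\nu_i}-\sqrt\theta)^2\le\lambda.$$

The ratio $r_i=G(y^i)/G(y)$ equals $\nu_i\frac{1-\theta}\theta+(1-\nu_i)\frac\theta{1-\theta}$. Hence

$$r_i-1=(\nu_i-\theta)\frac{1-2\theta}{\theta(1-\theta)},\qquad r_i+1\ge\frac{(1-\theta)(\nu_i+\theta)}\theta.$$

Since $(1-2\theta)^2\le(1-\theta)^3$, we obtain

$$\frac{(r_i-1)^2}{\max\{1,r_i\}}\le\frac{2(\nu_i-\theta)^2}{\theta(\nu_i+\theta)}\le\frac4\theta(\sqrt{\nu_i}-\sqrt\theta)^2.$$

Summing over $i$ proves (6). □

For $\tau>0$, define

$$Q^+(y)=\max_{|W|\le w}\sum_{i\in W}P_{\tau/2}X_i(y^i),\qquad Q^-(y)=\max_{|W|\le w}\sum_{i\in W}P_{\tau/2}X_i(y),$$

and let $q^\pm(\tau)=\langle P_{\tau/2}a,Q^\pm\rangle$.

*Proposition 6:* If $a$ takes values in $[\varepsilon,1]$ and $0<\tau\le1/2$, then

$$\pm p'(\tau)\le q^\pm(\tau)+\frac{16\lambda}{\tau\sqrt w}\sqrt{q^\pm(\tau)\,p(\tau)}.\tag{7}$$

*Proof:* Put $F=P_{\tau/2}a$, $G_j=P_{\tau/2}h_j$, and $G=\sum_jG_j$. Thus $p(\tau)=\langle F,G\rangle$. Let $\xi_i(y)=(1-F(y^i)/F(y))_+\in[0,1]$. Pairing the two ends of each edge of the cube gives

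$$p'(\tau)=\sum_i\mathbb E\big[F(y)(G(y^i)-G(y))\big]=\mathbb E\Big[F(y)\sum_i\xi_i(y)(G(y^i)-G(y))\Big].$$

Fix $y$ and set $\delta_{ji}=(G_j(y^i)-G_j(y))_+$. This vanishes unless $i\in S_j$. By (6),

$$\sum_i\xi_i^2\le\frac{16\lambda}\tau,\qquad\sum_{i,j}\frac{\delta_{ji}^2}{G_j(y^i)}\le\frac{16\lambda}\tau G(y).$$

Let $W$ index the $\min\{w,k\}$ largest values of $P_{\tau/2}X_i(y^i)$. The indices in $W$ contribute at most $Q^+(y)$ to $\sum_{i,j}\xi_i\delta_{ji}$. For $i\notin W$, we have

$$\sum_{j:\,i\in S_j}G_j(y^i)\le Q^+(y)/w.$$

By the Cauchy–Schwarz inequality, these indices contribute at most

$$\Big(\sum_{i\notin W}\xi_i^2\sum_{j:\,i\in S_j}G_j(y^i)\Big)^{1/2}\Big(\sum_{i,j}\frac{\delta_{ji}^2}{G_j(y^i)}\Big)^{1/2}\le\frac{16\lambda}{\tau\sqrt w}\sqrt{Q^+(y)G(y)}.$$

Multiply by $F(y)$, average, and apply the Cauchy–Schwarz inequality again. This proves the bound on $p'$. For $-p'$, repeat the argument with $\delta_{ji}=(G_j(y)-G_j(y^i))_+$ and with weights $G_j(y)$ in place of $G_j(y^i)$. □

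### C. Growth of a Local Sum

We first show that a small amount of noise cannot greatly reduce a local sum.

*Proposition 7:* For every $a:\Omega\to[0,1]$, every local sum $X$, and $0\le\tau\le\tau'\le2\sigma$,

$$p(\tau)\lesssim p(\tau')+L\,\mathbb Ea+n^{-90}.$$

*Proof:* Replace $a,\tau,\tau'$ by their maxima with $\varepsilon$. This changes each term by $O(n^2\varepsilon)$.

Let $\bar p=p+L\,\mathbb Ea$. By (4), $q^-\le\lambda\bar p$. Thus (7) gives

$$-\frac{\bar p'(t)}{\bar p(t)}\le\lambda+\frac{16\lambda^{3/2}}{t\sqrt w}.$$

The integral of the right side over $[\varepsilon,2\sigma]$ is at most $2+16\lambda^{5/2}/\sqrt w\le3$. Hence $\bar p(\tau)\le e^3\bar p(\tau')$. □

We next bound the growth from above. Write

$$M=\langle a,P_{2\sigma}X\rangle,\qquad\Delta=wL\,\mathbb Ea+n^{-89}.$$

For a given $\tau$, let $u$ be uniform in $\Omega$, and let $y$ be obtained from $u$ by noise $\tau/2$. If $W(y)$ attains the maximum in $Q^+(y)$, then

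$$q^+(\tau)=\mathbb E\Big[a(u)\sum_{i\in W(y)}P_{\tau/2}X_i(y^i)\Big].\tag{8}$$

*Proposition 8:* Let $X$ be a local sum, $0<\tau\le\rho$, and $a:\Omega\to[\varepsilon,1]$. For every choice of sets $V=V(u,y)$ of at most $w$ indices,

$$\mathbb E\Big[a(u)\sum_{i\in V}P_{\tau/2}X_i(y^i)\Big]\lesssim\lambda\,\mathbb E\Big[a(u)\sum_{i\in V}P_\sigma X_i(y)\Big]+\Delta.\tag{9}$$

Moreover,

$$p(\tau)\lesssim p(0)+\int_0^\rho q^+(t)\,dt+\rho M+\Delta,\tag{10}$$

$$p(\tau)\lesssim p(0)+\lambda^2\rho M+\Delta.\tag{11}$$

Inequality (11) also holds for every $a:\Omega\to[0,1]$.

*Proof:* Define

$$\varphi_i(x)=\mathbb E\big[a(u)\mathbf 1\{i\in V\}\mid y=x^i\big]\in[0,1].$$

The left side of (9) equals $\sum_i\langle\varphi_i,P_{\tau/2}X_i\rangle$, and $\sum_i\mathbb E\varphi_i\le w\,\mathbb Ea$. Apply Proposition 7 to each pair $(\varphi_i,X_i)$, with times $\tau/2$ and $\sigma$. Then use $P_\sigma X_i(y^i)\le2\lambda P_\sigma X_i(y)$, which follows from (5). This proves (9).

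Take $V=W(y)$. By (8), (9), (4), and Proposition 7,

$$q^+(\tau)\lesssim\lambda^2p(\sigma+\tau/2)+\Delta\lesssim\lambda^2M+\Delta.\tag{12}$$

Proposition 7 also gives $p(\tau)\lesssim M+\Delta$. For $t\le\rho$, the last term of (7) is therefore $O(\lambda^{-7}(M+\Delta)/t)$. Its integral over $[\varepsilon,\rho]$ is $O(\rho(M+\Delta))$. The interval $[0,\varepsilon]$ contributes at most $n^2\varepsilon$ to the growth of $p$. This proves (10).

Inserting (12) into (10) proves (11), since $\lambda^2\rho\le1$. For general $a$, replace $a$ by $\max\{a,\varepsilon\}$. Each term of (11) changes by $O(n^3\varepsilon)$. □

The factor $\lambda^2$ in (11) can be removed when $X$ is small at all neighbors of the support of $a$. This is the estimate needed for the lower bound.

*Proposition 9:* There is an absolute constant $K\ge1$ with the following property. Let $a:\Omega\to[0,1]$. Let $X$ be a local sum with $X(x)\le1$ whenever $x$ is within Hamming distance one of the support of $a$. Then

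$$\langle a,P_\rho X\rangle\le K\big(\rho\,\langle a,P_{2\sigma}X\rangle+\lambda^{38}L\,\mathbb Ea+n^{-88}\big).$$

*Proof:* Replace $a$ by $\max\{a,\varepsilon\}$, which changes each term by $O(n^3\varepsilon)$. The hypothesis now gives

$$a(u)X(x)\le a(u)+m\varepsilon\quad\text{for }x=u\text{ and for every }x=u^i.\tag{13}$$

Put $\Delta'=\lambda^{38}L\,\mathbb Ea+n^{-88}$. By (13), $p(0)\lesssim\Delta'$. In view of (10), it suffices to prove

$$q^+(\tau)\lesssim M+\Delta'\quad\text{for }0<\tau\le\rho.$$

Fix $\tau$. Let $U(u)$ index the $\min\{w',k\}$ largest values of $P_{\sigma+\tau/2}X_i(u)$. In (8), let $q_1$ be the contribution of the indices in $U(u)$, and let $q_2$ be the rest.

*Indices in $U(u)$.* Set $\psi_i(x)=a(x^i)\mathbf 1\{i\in U(x^i)\}$. Extending the sum to all of $U(u)$ and averaging over $y$ gives

$$q_1\le\mathbb E\Big[a(u)\sum_{i\in U(u)}P_\tau X_i(u^i)\Big]=\sum_i\langle\psi_i,P_\tau X_i\rangle.$$

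We have $\sum_i\mathbb E\psi_i\le w'\mathbb Ea$. By (13),

$$\sum_i\langle\psi_i,X_i\rangle\le w'(\mathbb Ea+m\varepsilon).$$

By (5) and (4),

$$\sum_i\langle\psi_i,P_{2\sigma}X_i\rangle\le\lambda^2M+\lambda L\,\mathbb Ea.$$

Apply (11) to each pair $(\psi_i,X_i)$ and sum. Since $ww'=\lambda^{38}$, we get $q_1\lesssim\lambda^4\rho M+\Delta'\le M+\Delta'$.

*Indices outside $U(u)$.* Put $V=W(y)\setminus U(u)$ and

$$c_j=\big|P_\sigma h_j(y)-P_{\sigma+\tau/2}h_j(u)\big|\in[0,1].$$

By (4), each $i\notin U(u)$ satisfies

$$P_{\sigma+\tau/2}X_i(u)\le\big(\lambda P_{\sigma+\tau/2}X(u)+L\big)/w'.$$

Applying (4) also to the weights $c_j$, we find

$$\sum_{i\in V}P_\sigma X_i(y)\le\lambda^{-1}P_{\sigma+\tau/2}X(u)+\lambda\sum_jc_j+2L.\tag{14}$$

To bound $c_j$, condition on $u$. Write $g=P_\sigma h_j$ and $\bar g=\mathbb E[g(y)\mid u]=P_{\sigma+\tau/2}h_j(u)$. The bits of $y$ are independent, and each differs from the corresponding bit of $u$ with probability at most $\tau/2$. The Efron–Stein inequality [16] bounds the variance by the sum of the expected one-coordinate variances. Together with (6), it gives

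$$\operatorname{Var}\sqrt{g(y)}\le\frac\tau2\,\mathbb E\sum_i\Big(\sqrt{g(y^i)}-\sqrt{g(y)}\Big)^2\le4\lambda^2\tau\,\bar g.$$

Let $y'$ be a conditionally independent copy of $y$. By the Cauchy–Schwarz inequality,

$$\mathbb E[c_j\mid u]\le\mathbb E|g(y)-g(y')|\le\Big(2\operatorname{Var}\sqrt{g(y)}\Big)^{1/2}(4\bar g)^{1/2}\le6\lambda\sqrt\tau\,\bar g.$$

Combining this with (9) and (14) yields

$$q_2\lesssim(1+\lambda^3\sqrt\rho)\,p(\sigma+\tau/2)+\Delta'.$$

Now $\lambda^3\sqrt\rho=1$, so Proposition 7 gives $q_2\lesssim M+\Delta'$. □

## IV. A Lower Bound on the Size of LP Decoders

Call a set $\mathcal R$ *admissible* if $\mathcal C(H)\subseteq\mathcal R\subseteq\mathcal P(H)$. The admissible sets include $\mathcal P(H)$ and its tightenings by redundant checks, shared parity bits, or other valid constraints.

Fix a formulation of size $N$ of an admissible set. Two feasible points with the same slacks lie on a feasible line. Since $\mathcal R$ is bounded, they have the same projection. Thus the projection is an affine function of the slack vector, and

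$$N\ge\dim\mathcal R\ge k.\tag{15}$$

In the next two subsections, we assume $N\le n^2$.

### A. Each Inequality Serves Few Checks

For each $u\in\Omega$, choose a feasible point that projects to the codeword $(u,Au\bmod2)$. Let $a_t(u)\ge0$ be the slack of inequality $t$ at this point.

Given $j$ and $v\in\{0,1\}^{S_j}$, append to $v$ the bit that makes its weight odd. Let $d$ denote Hamming distance. The corresponding inequality (1) has slack $2\lfloor d(u_{S_j},v)/2\rfloor$ at the codeword above, because the last bits disagree exactly when $d(u_{S_j},v)$ is even.

This inequality is valid for $\mathcal R$ and tight at some codeword. By Farkas's lemma, as in [11], there are $b_{t,j}(v)\ge0$ such that

$$2\lfloor d(u_{S_j},v)/2\rfloor=\sum_ta_t(u)\,b_{t,j}(v)\quad\text{for all }u.\tag{16}$$

Discard the functions $a_t$ that vanish identically, and scale the others to have maximum one. Then $b_{t,j}(v)\le n$.

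Let $a_{t,j}$ be the average of $a_t$ over the bits outside $S_j$. We identify functions on $\{0,1\}^{S_j}$ with functions on $\Omega$ that depend only on $S_j$. Define $Y_{t,j}$ to be the set of $v\in\{0,1\}^{S_j}$ with $b_{t,j}(v)>0$ and

$$P_\rho a_{t,j}(v)>K\rho\,P_{2\sigma}a_{t,j}(v)+\lambda^{-7}(\mathbb Ea_t+n^{-4}).\tag{17}$$

Denote its uniform measure by $\mu(Y_{t,j})$.

*Proposition 10:* For every $t$, we have $\sum_j\mu(Y_{t,j})\le2K\lambda^{45}L$.

*Proof:* Put $X^0=\sum_j\mathbf 1_{Y_{t,j}}$ and $X=\sum_j\max\{\mathbf 1_{Y_{t,j}},1/m\}$. Then $X$ is a local sum and $X^0\le X\le X^0+1$.

Suppose $a_t(u)>0$ and $d(x,u)\le1$. By (16), $b_{t,j}(x_{S_j})=0$ for every $j$, so $X(x)=1$. Proposition 9 therefore applies and gives

$$\langle a_t,P_\rho X^0\rangle-K\rho\langle a_t,P_{2\sigma}X^0\rangle\le2K\lambda^{38}L(\mathbb Ea_t+n^{-4}).$$

By self-adjointness, the left side equals

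$$\sum_j\big\langle\mathbf 1_{Y_{t,j}},\,P_\rho a_{t,j}-K\rho P_{2\sigma}a_{t,j}\big\rangle.$$

By (17), this is at least $\lambda^{-7}(\mathbb Ea_t+n^{-4})\sum_j\mu(Y_{t,j})$. □

### B. Each Check Needs Many Inequalities

*Proposition 11:* For every $j$, we have $1+\sum_t\mu(Y_{t,j})\ge|S_j|/(50\lambda^{13})$.

*Proof:* Write $s=|S_j|$. We may assume $s\ge\lambda^7$, since the claim is trivial otherwise. Put $T(v)=\{t:v\in Y_{t,j}\}$. Averaging (16) over the bits outside $S_j$ gives

$$\sum_ta_{t,j}(x)\,b_{t,j}(v)=2\lfloor d(x,v)/2\rfloor,\qquad x,v\in\{0,1\}^{S_j}.\tag{18}$$

Let $x$ be obtained from $v$ by noise $\rho$. The mean of (18) is then at least $\rho s/2-1$. Under noise $2\sigma$, its mean is at most $2\sigma s$. For uniform $x$, its mean is at most $s$.

Every $t\notin T(v)$ either has $b_{t,j}(v)=0$ or violates (17). Under noise $\rho$, these indices therefore contribute at most

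$$2K\rho\sigma s+\lambda^{-7}(s+Nn^{-3})\le(2K+1)\rho s/\lambda+1.$$

For $t\in T(v)$, round $b_{t,j}(v)$ down to a multiple $\tilde b_t(v)$ of $1/N$. Define the *label* $\omega(v)$ to be the list of pairs $(t,\tilde b_t(v))$ with $t\in T(v)$, in increasing order of $t$. The function

$$\Phi_{\omega(v)}(x)=\sum_{t\in T(v)}\tilde b_t(v)\,a_{t,j}(x)$$

depends on $v$ only through its label. Rounding loses at most one. Since $\rho s\ge\lambda$ and $n$ is large,

$$P_\rho\Phi_{\omega(v)}(v)\ge\frac{\rho s}2-3-\frac{(2K+1)\rho s}\lambda\ge\frac{\rho s}5.\tag{19}$$

Let $B$ be the set of all patterns with a given label $\omega$, and put $\delta(x)=d(x,B)$. By (18), $\Phi_\omega\le\delta$. Changing one bit changes $\delta$ by at most one. For uniform $x$ and $\eta>0$, the bounded differences inequality [16] states that

$$\mathbb Ee^{\pm\eta(\delta-\mathbb E\delta)}\le e^{\eta^2s/8}.$$

Multiplying these two bounds and using $\mathbb Ee^{-\eta\delta}\ge\mu(B)$, we obtain $\mathbb Ee^{\eta\delta}\le e^{\eta^2s/4}/\mu(B)$.

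Now take $v$ uniform in $B$ and obtain $x$ by noise $\rho$. The law of $x$ has density at most $1/\mu(B)$ with respect to the uniform measure. Hence (19) and Jensen's inequality give

$$\frac{\eta\rho s}5\le\frac{\eta^2s}4+2\ln\frac1{\mu(B)}.$$

Choose $\eta=2\rho/5$. Then $\ln(1/\mu(B))\ge\rho^2s/50$ for every label. The label of a uniform pattern therefore has entropy at least $\rho^2s/50$ nats.

On the other hand, there are at most $N(Nn+1)<n^6$ possible pairs. Listing the pairs and then an end marker gives a prefix-free code for the labels. The entropy is thus at most

$$(1+\mathbb E|T(v)|)\,6\ln n\le\lambda\Big(1+\sum_t\mu(Y_{t,j})\Big).$$

Since $\rho^2=\lambda^{-12}$, the claim follows. □

### C. The Lower Bound and Its Consequences

*Theorem 12:* There is an absolute constant $n_0$ such that the following holds for $n\ge n_0$. Let $H=[A\ \ I_m]$ have length $n$ and $\gamma$ ones, let $L$ be the overlap of $A$, and let $\lambda=\lceil100\ln n\rceil$. Every formulation of an admissible set has size $N$ satisfying

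$$N+m\ge\frac\gamma{L\lambda^{59}}.$$

If $m\le n/2$, then $N\ge\gamma/(2L\lambda^{59})$.

*Proof:* The claims are trivial if $N>n^2$. Otherwise, sum Proposition 11 over $j$ and apply Proposition 10. This gives

$$\frac{\gamma-m}{50\lambda^{13}}\le m+\sum_t\sum_j\mu(Y_{t,j})\le m+2K\lambda^{45}LN.$$

For large $n$, the first claim follows. If $m\le n/2$, then $N\ge k\ge m$ by (15), which gives the second. □

*Corollary 13:* Let $n$ be sufficiently large and $m\le n/2$. Let $H=[A\ \ I_m]$ have $\gamma$ ones.

1. If $A$ has no all-one submatrix with $r$ rows and $c$ columns, where $1\le c\le\lambda$, then every formulation of an admissible set has size at least $\gamma/(2r\lambda^{20c+79})$. In particular, the size is at least $\gamma/\lambda^{120}$ if the Tanner graph has no 4-cycle.
2. Suppose the entries of $A$ are independent and equal one with probability $\pi\le\lambda^{-20}$. With probability at least $1-1/n$, every formulation of an admissible set has size at least $\gamma/(2\lambda^{99})$.

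*Proof:* For $|W|\le w'$, call row $j$ *crowded* if $|S_j\cap W|>\lambda$. Each crowded row contributes at most $w'$ to the sum in Definition 2.

In case 1, a crowded row contains a $c$-subset of $W$, and each such subset lies in at most $r-1$ rows. Hence $L\le r(w')^{c+1}$. Apply Theorem 12, and take $r=c=2$ for the statement about 4-cycles.

In case 2, a given row is crowded for a given $W$ with probability at most

$$(\pi w')^\lambda/\lambda!\le e^{-\lambda}\le n^{-100}.$$

There are at most $n^{w'}$ choices of $W$ and at most $n^{w'}$ choices of $w'$ rows. Thus, except with probability $n^{-98w'}$, every $W$ has fewer than $w'$ crowded rows. In that event $L\le\lambda^{40}$, and Theorem 12 applies. □

For an explicit example, let $A$ be the incidence matrix of a finite projective plane. Then $m=n/2$, there is no 4-cycle, and $\gamma=\Theta(n^{3/2})$. Every formulation of $\mathcal P(H)$ has size at least $n^{3/2}/(\log n)^{O(1)}$.

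We can now compare the two bounds. Denote by $\Psi(m,n,\gamma)$ the maximum, over $m\times n$ matrices $H$ with no zero row and at most $\gamma$ ones, of the least size of a formulation of $\mathcal P(H)$.

*Theorem 14:* For all sufficiently large $n$, all $1\le m\le n/2$, and all $2m\le\gamma\le mn$,

$$\frac\gamma{\lceil100\ln n\rceil^{120}}\ \le\ \Psi(m,n,\gamma)\ \le\ 24\,\gamma\,\frac{\ln(11mn/\gamma)}{\ln n}+11n.$$

Moreover, some systematic $m\times n$ matrix with at most $\gamma$ ones satisfies the lower bound for every admissible set.

*Proof:* The upper bound follows from Theorem 3 and the monotonicity of (3).

If $\gamma\le n\lambda^{100}$, take $A=0$. The lower bound then follows from (15).

Otherwise, choose $A$ at random with $\pi=\lambda^{-20}\gamma/(mn)$. The expected number of ones in $A$ lies between $\gamma/(2\lambda^{20})$ and $\gamma/\lambda^{20}$, and it tends to infinity with $n$. By Chebyshev's inequality, with probability $1-o(1)$ the number of ones in $H$ lies between $\gamma/(4\lambda^{20})$ and $\gamma$. Corollary 13 then gives a matrix for which every admissible set needs at least $\gamma/(8\lambda^{119})\ge\gamma/\lambda^{120}$ inequalities. □

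## V. Conclusion

Sharing distance variables among checks gives an exact LP decoder that is asymptotically smaller than the cascaded one for dense matrices. The saving is logarithmic for constant-density matrices with $\Theta(n)$ rows, and polynomial for the self-dual Reed–Muller matrices. For $m\le n/2$, no LP relaxation at least as tight as the fundamental polytope can save more than a polylogarithmic factor in the worst case.

The new formulation does not improve on the cascaded one for checks of bounded degree. The lower bound is asymptotic, and we have not optimized its logarithmic exponent. It is proved for systematic matrices of small overlap, which do not include typical matrices of density $1/2$. It remains open whether those matrices obey a similar bound, and whether $n^2/\log n$ is the exact worst-case order.
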